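\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{^{\mathrm H}}
\newcommand{\TT}{^{\mathrm T}}
\newcommand{\FF}{_{\mathrm F}}

\title{Row correlation and sharp recovery conditions for orthogonal matching pursuit with multiple measurement vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study support recovery in $k$ iterations by orthogonal matching pursuit for multiple measurement vectors (OMPMMV), when both the measurements and the sensing matrix are perturbed. The known conditions for general signals with $k$ nonzero rows require an isometry constant $\delta_{k+1}<1/\sqrt{k+1}$. We show that the governing quantity is the largest eigenvalue $\lambda\in[1,k]$ of the Gram matrix of the normalized nonzero rows. The main theorem allows arbitrary row amplitudes and measures the perturbation in the spectral norm. Without perturbations it gives recovery for every $k$ when $\delta_{k+1}<1/(2\sqrt\lambda)$, and this constant is optimal for every $\lambda$. When $\lambda^p\ll k\ll\lambda^{p+1}$, the sharp threshold for $\sqrt\lambda\,\delta_{k+1}$ tends to the positive root of $\theta+\cdots+\theta^p=1$, and the noise term is asymptotically sharp as well.
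\end{abstract}

\section{Introduction}

In the single measurement vector (SMV) problem of compressive sensing, a sparse vector $x$ is to be found from $y=\Phi x$, where $\Phi\in\mathbb C^{m\times n}$. Orthogonal matching pursuit (OMP) recovers every $k$-sparse $x$ in $k$ iterations if the isometry constant of $\Phi$ obeys $\delta_{k+1}<1/\sqrt{k+1}$, and Mo showed that this bound is sharp \cite{Mo}. Under the same bound, the support is recovered from noisy data if the nonzero entries are large enough \cite{Wen,LFL}.

Applications such as sub-Nyquist sampling \cite{ME} lead to the multiple measurement vectors (MMV) problem
\[
Y=\Phi X,
\]
where $X\in\mathbb C^{n\times L}$ has $k$ nonzero rows. Its standard greedy solver is OMPMMV, also called simultaneous OMP \cite{TGS,CH}. Ding, Chen and Gu \cite{DCG} analyzed this algorithm when it receives only
\begin{equation}\label{model}
\tilde Y=Y+B,\qquad \tilde\Phi=\Phi+E .
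\end{equation}
Their support recovery condition becomes $\delta_{k+1}<1/(2\sqrt k+1)$ when the perturbations vanish. Later work on MMV reached $1/(\sqrt k+1)$ \cite{Xu,Det} and then $1/\sqrt{k+1}$ \cite{Li}.

These bounds show no benefit from having several measurement vectors, and the rank of $X$ alone cannot provide one for this algorithm \cite{DE}. A benefit has been proved for random signals drawn independently of $\Phi$ \cite{GRSV,ER}, and for different, subspace-based algorithms \cite{LBJ,Kim}.

This paper gives a deterministic condition for OMPMMV under (\ref{model}) in which a correlation parameter $\lambda\le k$ takes over the role of $k$. The condition contains that of \cite{DCG}, and it exceeds the bound $1/\sqrt{k+1}$ by a factor of order $\sqrt{k/\lambda}$. Matching counterexamples are constructed.

\subsection{Notations and Assumptions}

The $i$th row of a matrix $Z$ is $Z(i)$, and $Z|_T$ consists of the rows indexed by $T$. The columns of $\Phi$ indexed by $T$ form $\Phi_T$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|\FF$ for the Frobenius norm, and $\|\cdot\|_2^{(l)}$ for the maximal spectral norm of an $l$-column submatrix. The standard basis vectors are $e_i$.

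The set $S$ of nonzero rows of $X$ has exactly $k$ elements, $1\le k<n$. For $i\in S$ put $a_i=\|X(i)\|_2$, and let $t_0=\min_{i\in S}a_i$. The \emph{direction matrix} $U\in\mathbb C^{k\times L}$ has the rows $U(i)=X(i)/a_i$, and
\[
\lambda(X)=\|U\|_2^2 .
\]
This number does not depend on the amplitudes $a_i$. Since $\|U\|\FF^2=k$, we have $k/\operatorname{rank}X\le\lambda(X)\le k$. Orthogonal rows give $\lambda(X)=1$, and parallel rows give $\lambda(X)=k$.

As in \cite{DCG13}, the two perturbations are combined into one:
\[
W=B-EX,\qquad\text{so that}\qquad \tilde Y=\tilde\Phi X+W .
\]
For comparison with \cite{DCG} we also use its relative bounds
\[
\|E\|_2\le\varepsilon_0\|\Phi\|_2,\qquad
\|E\|_2^{(l)}\le\varepsilon\|\Phi\|_2^{(l)}\quad(1\le l\le k),\qquad
\|B\|\FF\le\varepsilon_b\|Y\|\FF .
\]

\section{Background}

\subsection{Orthogonal Matching Pursuit for MMV (OMPMMV)}

Let $P_\Lambda^\perp$ project orthogonally onto the complement of the range of $\tilde\Phi_\Lambda$. Starting from $\Lambda^0=\emptyset$, iteration $l=1,\ldots,k$ computes
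\[
H^l=\tilde\Phi\HH P^\perp_{\Lambda^{l-1}}\tilde Y,\qquad
\Lambda^l=\Lambda^{l-1}\cup\{\arg\max_j\|H^l(j)\|_2\}.
\]
The output $\tilde X$ is the least squares solution supported on $\Lambda^k$. We say that OMPMMV \emph{succeeds} if $\Lambda^k=S$ however ties are broken, and that it \emph{fails} otherwise.

\subsection{The Restricted Isometry Property (RIP)}

The isometry constant of order $s$ is $\delta_s=\max_{|T|\le s}\|\Phi_T\HH\Phi_T-I\|_2$. That of $\tilde\Phi$ is written $\tilde\delta_s$. Let $\psi=\|\Phi\|_2^{(k+1)}\le\sqrt{1+\delta_{k+1}}$. Splitting $k+1$ columns into $k$ columns and one column gives $\|E\|_2^{(k+1)}\le\sqrt2\,\varepsilon\psi$. Expanding $\tilde\Phi_T\HH\tilde\Phi_T$ and using the definition of $W$, we obtain
\begin{equation}\label{pert}
\tilde\delta_{k+1}\le\delta_{k+1}+(2\sqrt2+2\varepsilon)\varepsilon\psi^2,\qquad
\|W\|_2\le\|B\|_2+\varepsilon\psi\|X\|_2 .
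\end{equation}
Thus conditions on $\tilde\Phi$ and $W$ can be converted into conditions on $\Phi$, $\varepsilon$ and $B$.

\section{Contributions}

For real $k,\lambda\ge1$ and $0\le\delta<1$, define
\[
\Gamma(k,\lambda,\delta)=\sum_{q=1}^\infty\delta^q\sqrt{\min\{\lambda^q,k\}} .
\]

\noindent\textbf{Theorem 1:}\quad Let OMPMMV run on the data (\ref{model}). Assume $\tilde\delta_{k+1}\le\delta<1$, $\lambda(X)\le\lambda$ and $\|W\|_2\le\eta$. Let $c\le\sqrt{1+\delta}$ be the largest column norm of $\tilde\Phi$. If
\begin{equation}\label{main}
\Gamma(k,\lambda,\delta)+\frac{2c\,\eta}{(1-\delta)\,t_0}<1,
\end{equation}
then OMPMMV succeeds, and
\begin{equation}\label{err}
\|\tilde X-X\|_2\le\frac{\|W\|_2}{\sqrt{1-\delta}},\qquad
\|\tilde X-X\|\FF\le\frac{\|W\|\FF}{\sqrt{1-\delta}} .
\end{equation}
The same conclusions hold if (\ref{main}) is replaced by
\begin{equation}\label{alt}
\delta<\frac1{\sqrt{k+1}}\quad\text{and}\quad
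t_0>\frac{\eta}{\sqrt{1-\delta}}+\frac{c\,\eta}{1-\sqrt{k+1}\,\delta}.
\end{equation}

\textit{Remark 1:} The main new condition is (\ref{main}). Lemma 3 shows that it holds whenever the hypothesis of \cite[Theorem 1]{DCG} does. Condition (\ref{alt}) is the SMV condition of Liu, Fang and Liu \cite{LFL}, which refines that of \cite{Wen}. Its proof adapts the arguments of \cite{Mo,Wen,LFL}, and the only addition is that the spectral norm of $W$ suffices. It is included so that nothing is lost against these results when the rows are nearly parallel.

\medskip
Put $\theta=\sqrt\lambda\,\delta$. If $\theta<1$, then $\Gamma\le\theta/(1-\theta)$ and $1-\delta\ge1-\theta$. This gives a condition in which $k$ does not appear.

\medskip
\noindent\textbf{Corollary 1:}\quad In the setting of Theorem 1, OMPMMV succeeds if
\[
\sqrt\lambda\,\delta+\frac{c\,\eta}{t_0}<\frac12 .
\]
In particular, $X$ is recovered exactly from unperturbed data if $\delta_{k+1}<1/(2\sqrt{\lambda(X)})$.

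\medskip
\textit{Remark 2:} Suppose the nonzero rows have comparable norms, so that $\|X\|_2=O(\sqrt\lambda\,t_0)$. By (\ref{pert}), the tolerated orders of magnitude are as follows. The middle line is what a condition of the form (\ref{alt}) gives when $W$ is measured in the Frobenius norm.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\delta_{k+1}$ & $\varepsilon$ & measurement noise\\
\hline
\cite[Theorem 1]{DCG} & $k^{-1/2}$ & $k^{-1}$ & $\|B\|\FF\lesssim t_0/\sqrt k$\\
conditions with the bound $1/\sqrt{k+1}$ & $k^{-1/2}$ & $k^{-1/2}$ & $\|B\|\FF\lesssim t_0$\\
Corollary 1 & $\lambda^{-1/2}$ & $\lambda^{-1/2}$ & $\|B\|_2\lesssim t_0$\\
\hline
\end{tabular}
\end{center}
For example, with $k=10^4$, $\lambda=100$ and no perturbation, (\ref{main}) admits $\delta=0.06$, whereas $1/\sqrt{k+1}<0.01$.

\medskip
\textit{Remark 3:} Several ingredients have precedents. Eldar and Rauhut used $U$ and its spectral norm to analyze $\ell_{2,1}$ minimization \cite[Corollary 3.3 and Theorem 4.5]{ER}. Separating amplitudes from directions is part of the average-case analyses in \cite{GRSV,ER}. Noise bounded in the spectral norm was treated under mutual incoherence in \cite{ZK}. To our knowledge, the function $\Gamma$, the clipping argument that produces it, and the following converse are new.

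\medskip
\noindent\textbf{Theorem 2:}\quad For every integer $p\ge1$ and every $\gamma\in(0,1]$ there is a constant $C(p,\gamma)$ with the following property. Let $\lambda\ge1$, $k\ge C(p,\gamma)\lambda^p$, $0\le\delta<1$, $\eta\ge0$ and $t>0$ satisfy
\begin{equation}\label{conv}
\Gamma(\lambda^p,\lambda,\delta)+\frac{2\eta}{\sqrt{1-\delta}\;t}\ge1+\gamma .
\end{equation}
Then there is a real instance with $k$ nonzero rows, $E=0$, $\delta_{k+1}\le\delta$, $\lambda(X)\le\lambda$, $t_0\ge t$ and $\|B\|_2\le\eta$, on which OMPMMV selects a wrong index in its first iteration.

\medskip
\noindent\textbf{Corollary 2:}
\begin{enumerate}
\item[(i)] Fix $\lambda\ge1$ and $\delta\in(1/(2\sqrt\lambda),1)$. For all large $k$, OMPMMV fails on some unperturbed instance with $\delta_{k+1}\le\delta$ and $\lambda(X)\le\lambda$.
\item[(ii)] Fix an integer $p\ge1$ and $\theta,\sigma\ge0$. Let $\lambda\to\infty$, $k/\lambda^p\to\infty$ and $k/\lambda^{p+1}\to0$. Consider all instances with $\lambda(X)\le\lambda$, $\tilde\delta_{k+1}\le\theta/\sqrt\lambda$ and $\|W\|_2\le\sigma t_0$. If
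\[
\theta+\theta^2+\cdots+\theta^p+2\sigma<1,
\]
then eventually OMPMMV succeeds on all of them. If the left side exceeds $1$, then eventually it fails on one of them.
\end{enumerate}

\textit{Remark 4:} As $k$ passes the successive powers of a large $\lambda$, the sharp noiseless bound on $\sqrt\lambda\,\delta_{k+1}$ therefore descends through $1,\ 0.618\ldots,\ 0.543\ldots$ to $1/2$. We do not determine the exact constant in the transition ranges where $k$ is comparable to $\lambda^p$, $p\ge2$.

\medskip
Theorem 2 uses specially chosen directions and $L=k+1$. The next theorem concerns any prescribed direction matrix. Let $\lambda_s=\max_{|T|\le s}\|U|_T\|_2^2$, and note that $\lambda_s\le s$.

\medskip
\noindent\textbf{Theorem 3:}\quad Fix $U\in\mathbb C^{k\times L}$ with unit rows and $L\ge2$. Let $0\le\delta<1$, $\sigma\ge0$, $\theta=\delta\|U\|_2$ and $\sigma'=\sqrt{1+\delta}\,\sigma$. Consider all instances with direction matrix $U$, $\tilde\delta_{k+1}\le\delta$ and $\|W\|_2\le\sigma t_0$. OMPMMV succeeds on all of them if, for some integer $s\ge1$,
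\begin{equation}\label{fixedU}
\max\Big\{\big(1+\sqrt{L/s}\big)(\theta+\sigma'),\ 2\sigma'\Big\}+2\delta\sqrt{\lambda_s}<1 .
\end{equation}
It fails on one of them if $\max\{\theta+\sqrt{1-\delta^2}\,\sigma,\ 2\sigma\}>1$.

\medskip
Together with Corollary 1, this places the noiseless threshold of \emph{every} direction matrix between $1/(2\|U\|_2)$ and $1/\|U\|_2$. In two broad cases the threshold is asymptotically determined, with noise.

\medskip
\noindent\textbf{Corollary 3:}\quad Let $k\to\infty$ and $L\ge2$. Assume either that $L=o(\sqrt k)$ and $U$ is arbitrary, or that $L=o(k)$ and the rows of $U$ are independent and uniform on the unit sphere of $\mathbb R^L$. Fix $\theta,\sigma\ge0$ and put $\delta=\theta/\|U\|_2$. If
\[
\max\{\theta+\sigma,\ 2\sigma\}<1,
\]
then eventually OMPMMV succeeds on all instances considered in Theorem 3. If the maximum exceeds $1$, then eventually it fails on one of them. In the random case these statements hold with probability tending to one, and the noiseless threshold is $(1+o(1))\sqrt{L/k}$.

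\medskip
Here the sensing matrix, the amplitudes and the perturbations may all depend on $U$, unlike in \cite{GRSV,ER}. Finally, for rows of equal norm the noiseless threshold can be found exactly at all parameter values.

\medskip
\noindent\textbf{Theorem 4:}\quad Let $k\ge2$, $1\le\lambda\le k$ and $0\le\delta<1$. OMPMMV succeeds on every unperturbed instance with $\delta_{k+1}\le\delta$, $\lambda(X)\le\lambda$ and $k$ nonzero rows of equal norm if and only if
\begin{equation}\label{flat}
\delta^2<\frac1{k+1}+(1-\delta)^2\Big(\frac1\lambda-\frac1k\Big).
\end{equation}

\textit{Remark 5:} Condition (\ref{flat}) is Mo's bound \cite{Mo} at $\lambda=k$, and it is strictly less restrictive for every $\lambda<k$. Its threshold tends to $1/(\sqrt\lambda+1)$ as $k\to\infty$. Hence the further descent to $1/(2\sqrt\lambda)$ in Corollary 2 is caused by unequal amplitudes.

\section{Proofs}

\subsection{Some Lemmas}

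Assume $\tilde\delta_{k+1}\le\delta<1$. Given $\Lambda\subsetneq S$ and $j\notin S$, write
\[
T=S\setminus\Lambda,\qquad T'=T\cup\{j\},\qquad X'=X|_{T'},\qquad
A=P_\Lambda^\perp\tilde\Phi_{T'},\qquad \Delta=A\HH A-I,
\]
and
\begin{equation}\label{H}
H=X'+\Delta X'+A\HH W .
\end{equation}
Note that $X'(j)=0$. The first lemma is the usual reduction to one iteration; compare \cite{DW} and \cite[Lemma 4]{Wen}.

\medskip
\noindent\textbf{Lemma 1:}\quad We have $\|\Delta\|_2\le\delta$. OMPMMV succeeds if, for all $\Lambda\subsetneq S$ and $j\notin S$,
\begin{equation}\label{gap}
\|H(j)\|_2<\max_{i\in T}\|H(i)\|_2 .
\end{equation}

\begin{proof}
For each vector $x$ there is a $y$ with $Ax=\tilde\Phi_{T'}x-\tilde\Phi_\Lambda y$. Since $|T'\cup\Lambda|=k+1$, this gives $\|Ax\|_2^2\ge(1-\delta)\|x\|_2^2$. Also $\|Ax\|_2^2\le\|\tilde\Phi_{T'}x\|_2^2\le(1+\delta)\|x\|_2^2$. Hence $\|\Delta\|_2\le\delta$.

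Suppose $\Lambda^{l-1}=\Lambda\subsetneq S$. Then $P_\Lambda^\perp\tilde Y=AX'+P_\Lambda^\perp W$, so $H^l|_{T'}=H$, while $H^l|_\Lambda=0$. By (\ref{gap}), every maximizing index lies in $T$. Induction on $l$ finishes the proof.
\end{proof}

The next lemma is the key step. A row of $X'$ can be large while its score is small only if other rows cancel it. Repeated clipping shows that each further level of cancellation has $\delta$ times less Frobenius norm available.

\medskip
\noindent\textbf{Lemma 2:}\quad Let $\lambda(X)\le\lambda$, $Z=\Delta X'$ and $b=\max_{i\in T}\|X'(i)+Z(i)\|_2$. Then
\[
b\ge(1-\delta)t_0\qquad\text{and}\qquad \|Z(j)\|_2\le\Gamma(k,\lambda,\delta)\,b .
\]

\begin{proof}
The triangle inequality on the rows in $T$ gives $\|X'\|\FF\le\sqrt{|T|}\,b+\delta\|X'\|\FF$. Therefore
\begin{equation}\label{frob}
\sqrt{|T|}\,t_0\le\|X'\|\FF\le\frac{\sqrt{|T|}\,b}{1-\delta},
\end{equation}
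which proves the first claim.

For $\tau\ge0$ write $X'=F_\tau+G_\tau$, where row $j$ of both matrices is zero and
\[
F_\tau(i)=\min\{a_i,\tau\}\,U(i),\qquad G_\tau(i)=(a_i-\tau)_+\,U(i)\qquad(i\in T).
\]
Put $g(\tau)=\|G_\tau\|\FF$ and $\theta=\sqrt\lambda\,\delta$. We have $\|F_\tau\|_2\le\tau\|U|_T\|_2\le\tau\sqrt\lambda$, so every row of $\Delta F_\tau$ has norm at most $\theta\tau$. Thus
\begin{equation}\label{row}
\|Z(i)\|_2\le\theta\tau+\|(\Delta G_\tau)(i)\|_2\qquad(i\in T').
\end{equation}
For $i\in T$ we have $a_i\le b+\|Z(i)\|_2$, and hence $(a_i-b-\theta\tau)_+\le\|(\Delta G_\tau)(i)\|_2$. Squaring and summing over $i$ yields
\[
g(b+\theta\tau)\le\delta\,g(\tau).
\]
Define $\tau_0=0$ and $\tau_{p+1}=b+\theta\tau_p$. Then $\theta\tau_p=b\sum_{q=1}^p\theta^q$ and $g(\tau_p)\le\delta^p\|X'\|\FF$. Apply (\ref{row}) with $i=j$ and $\tau=\tau_p$, and then (\ref{frob}). For every $p\ge0$ this gives
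\[
\|Z(j)\|_2\le\theta\tau_p+\delta^{p+1}\|X'\|\FF
\le b\Big(\sum_{q=1}^p\theta^q+\sqrt k\sum_{q>p}\delta^q\Big).
\]
If $\lambda>1$, take the largest $p$ with $\lambda^p\le k$. If $\lambda=1$, let $p\to\infty$. In both cases the bracket becomes $\Gamma(k,\lambda,\delta)$.
\end{proof}

The last lemma justifies Remark 1. Put $\varphi=\|\Phi\|_2$. The hypothesis of \cite[Theorem 1]{DCG}, in the form in which it is used in Lemma 6 of that paper, is
\begin{equation}\label{old}
\frac{2\sqrt k\,\delta_{k+1}}{1-\delta_{k+1}}+\frac{2\sqrt k\,\varepsilon_h}{t_0}<1,
\end{equation}
where all denominators are positive and
\[
\varepsilon_h=\Big[\frac{9(2+\varepsilon)\varepsilon}{12-8(1+\varepsilon)^2}\Big(\varphi^4+\frac23\varphi^2\Big)+\varepsilon_0+\varepsilon_b+\varepsilon_0\varepsilon_b\Big]\varphi\|Y\|\FF .
\]

\noindent\textbf{Lemma 3:}\quad Condition (\ref{old}) implies (\ref{main}) for every $\lambda\ge1$, with $\delta=\tilde\delta_{k+1}$ and $\eta=\|W\|_2$.

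\begin{proof}
By (\ref{old}), $\delta_{k+1}<1/3$. Hence $\varphi^2\ge2/3$ and $\varphi\|Y\|\FF\ge\frac23\|X\|\FF$. The first fraction in $\varepsilon_h$ is at least $\frac94(2+\varepsilon)(1+4\varepsilon)\varepsilon$. Consequently
\[
\varepsilon_h\ge(4+18\varepsilon)\varepsilon\varphi^2\|X\|\FF+(1+\varepsilon_0)\varphi\|B\|\FF .
\]
Since $c\le(1+\min\{\varepsilon,\varepsilon_0\})\varphi$ and $\psi\le\varphi$, (\ref{pert}) gives
\[
c\eta\le(1+\varepsilon)\varepsilon\varphi^2\|X\|\FF+(1+\varepsilon_0)\varphi\|B\|\FF,\qquad
(\delta-\delta_{k+1})t_0\le(2\sqrt2+2\varepsilon)\varepsilon\varphi^2\|X\|\FF .
\]
As $1+2\sqrt2<4$, adding these shows $\delta+c\eta/t_0\le\delta_{k+1}+\varepsilon_h/t_0<1/(2\sqrt k)$. Thus $(\sqrt k+1)\delta+2c\eta/t_0<1$. This implies (\ref{main}), because $\Gamma\le\sqrt k\,\delta/(1-\delta)$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
We verify (\ref{gap}). Assume (\ref{main}). Each row of $A\HH W$ has norm at most $c\eta$. By (\ref{H}) and Lemma 2,
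\[
\max_{i\in T}\|H(i)\|_2-\|H(j)\|_2\ge(1-\Gamma)b-2c\eta\ge(1-\Gamma)(1-\delta)t_0-2c\eta>0 .
\]

Now assume (\ref{alt}). Write $W=A_TA_T^\dagger W+W_0$, so that $A_T\HH W_0=0$ and $\|W_0\|_2\le\eta$. Define $\hat X$ on $T'$ by $\hat X|_T=X|_T+A_T^\dagger W$ and $\hat X(j)=0$. Its rows in $T$ have norm at least $t_0-\eta/\sqrt{1-\delta}>0$. With $Z=\Delta\hat X$ we have $H=\hat X+Z+A\HH W_0$, and the last term vanishes on $T$. Let $s=|T|$. The Cauchy--Schwarz inequality gives
\[
\|Z|_T\|\FF+\sqrt s\,\|Z(j)\|_2\le\sqrt{s+1}\,\|Z\|\FF\le\sqrt{k+1}\,\delta\|\hat X\|\FF .
\]
It follows that
\begin{align*}
\max_{i\in T}\|H(i)\|_2-\|H(j)\|_2
&\ge\frac{\|\hat X\|\FF-\|Z|_T\|\FF}{\sqrt s}-\|Z(j)\|_2-c\eta\\
&\ge\big(1-\sqrt{k+1}\,\delta\big)\Big(t_0-\frac{\eta}{\sqrt{1-\delta}}\Big)-c\eta>0 .
\end{align*}

In either case OMPMMV succeeds by Lemma 1. Then $(\tilde X-X)|_S=\tilde\Phi_S^\dagger W$ and $\|\tilde\Phi_S^\dagger\|_2\le1/\sqrt{1-\delta}$, which proves (\ref{err}).
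\end{proof}

\subsection{Proofs of Theorem 2 and Corollary 2}

\begin{proof}[Proof of Theorem 2]
The indices will be the nodes of a tree whose root is the wrong index. The children of each other internal node cancel part of its score, which allows the amplitudes to grow towards the root.

\emph{Parameters.} By scaling down $\delta$ and $\eta$, we may assume equality in (\ref{conv}). Then $\Gamma_0=\Gamma(\lambda^p,\lambda,\delta)\le2$. Since $\Gamma_0\ge\delta/(1-\delta)$, we get $\delta\le2/3$. Choose $K=K(p,\gamma)\ge2$ with
\begin{equation}\label{K}
(1-1/K)^{p/2}(1+\gamma)>1+16/\sqrt K ,
\end{equation}
and set
\[
C(p,\gamma)=2(2K)^p,\quad M=\lceil K\lambda\rceil,\quad \omega=\sqrt{1-1/M},\quad
\mu=\max\{1,\omega^2\lambda\},\quad \theta=\sqrt\mu\,\delta .
\]
Let $r=p$ if $\mu>1$, and $r=1$ if $\mu=1$. In both cases
\[
\Gamma_1:=\Gamma(\mu^p,\mu,\delta)=\sum_{q=1}^{r-1}\theta^q+\frac{\theta^r}{1-\delta}.
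\]
Termwise comparison gives $\omega^p\Gamma_0\le\Gamma_1\le\Gamma_0$. Define
\[
d_r=t/\omega,\qquad b=(1-\delta)d_r,\qquad d_l=b+\theta d_{l+1}\quad(0<l<r).
\]
Since $\theta\ge\delta$, induction gives $d_1\ge\cdots\ge d_r$. Solving the recursion gives
\[
\theta d_1=\Gamma_1b,\qquad d_1\le\frac{(1+\Gamma_1)b}{1-\delta}\le9b .
\]

\emph{The tree.} Take the complete $M$-ary tree of depth $r$ with root $o$. It has at most $2M^p\le k$ nodes besides $o$. Add parentless nodes at depth $r$ until there are exactly $k$ nodes besides $o$. All matrices below are square and indexed by these $k+1$ nodes.

Let $V_l\subset\mathbb R^{k+1}$ be the space of vectors supported at depth $l$. For $l<r$, define an isometry $J:V_l\to V_{l+1}$ by
\[
Je_i=M^{-1/2}\sum_{i'\text{ child of }i}e_{i'} .
\]
Let $D_0=V_0$, and for $l\ge1$ let $D_l$ be the orthogonal complement of $JV_{l-1}$ in $V_l$. The spaces $D_0,\ldots,D_r,JD_0,\ldots,JD_{r-1}$ are mutually orthogonal. For a node $i$ at depth $l\ge1$,
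\begin{equation}\label{split}
e_i=f_i+g_i,\qquad f_i\in D_l,\quad g_i\in JV_{l-1},\quad \|g_i\|_2\le M^{-1/2},\quad\|f_i\|_2\ge\omega .
\end{equation}

\emph{The signal.} Let $U_0$ vanish on the orthogonal complement of $D_0\oplus\cdots\oplus D_r$, and put
\[
U_0f=\begin{cases}\sqrt\mu\,Jf,&f\in D_0,\\ f+\sqrt{\mu-1}\,Jf,&f\in D_l,\ 0<l<r,\\ f,&f\in D_r .\end{cases}
\]
By orthogonality $\|U_0\|_2=\sqrt\mu$, and row $o$ of $U_0$ is zero. If $i$ has depth $l\ge1$, the projection of $U_0\TT e_i$ onto $D_l$ is $f_i$. Hence row $i$ has norm at least $\omega$.

Obtain $X$ from $U_0$ by multiplying the rows at depth $l\ge1$ by $d_l$. Then $X$ has $k$ nonzero rows and $t_0\ge\omega d_r=t$. If $\mu>1$, then $\lambda(X)\le\mu/\omega^2=\lambda$. If $\mu=1$, then $U_0$ maps $D_0\oplus D_1$ isometrically onto $V_1$, so its nonzero rows are orthonormal and $\lambda(X)=1$. The definitions also give
\begin{equation}\label{XT}
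\begin{gathered}
X\TT e_o=0,\qquad X\TT Je_o=\sqrt\mu\,d_1e_o,\qquad X\TT f=d_lf\quad(f\in D_l,\ 0<l\le r),\\
X\TT Jf=\sqrt{\mu-1}\,d_{l+1}f\quad(f\in D_l,\ 0<l<r).
\end{gathered}
\end{equation}

\emph{The sensing matrix.} Put $(\alpha_0,\beta_0)=(0,1)$ and
\[
(\alpha_l,\beta_l)=-\frac{\sqrt\mu\,d_{l+1}}{d_l+(\mu-1)d_{l+1}}\,\big(1,\sqrt{\mu-1}\big)\qquad(0<l<r).
\]
Since $d_l\ge d_{l+1}$, we have $\alpha_l^2+\beta_l^2\le1$. For $f\in D_l$ and $0\le l<r$, define
\[
\Delta f=\delta(\alpha_lf+\beta_lJf),\qquad \Delta Jf=\delta(\beta_lf-\alpha_lJf).
\]
On the orthogonal complement of these blocks, which contains $D_r$, let $\Delta=-\delta I$. Then $\Delta$ is symmetric and $\|\Delta\|_2\le\delta$. So $\Phi=(I+\Delta)^{1/2}$ has $\delta_{k+1}\le\delta$.

Let $H_0=(I+\Delta)X$. For $f\in D_l$ with $0<l<r$, (\ref{XT}) gives
\[
H_0\TT f=\big(d_l+\delta\alpha_ld_l+\delta\beta_l\sqrt{\mu-1}\,d_{l+1}\big)f=(d_l-\theta d_{l+1})f=bf .
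\]
Likewise $H_0\TT f=(1-\delta)d_rf=bf$ for $f\in D_r$, and $H_0\TT e_o=\theta d_1e_o=\Gamma_1b\,e_o$. Moreover $\|H_0\|_2\le(1+\delta)d_1\sqrt\mu\le15b\sqrt\mu$. By (\ref{split}), every $i\ne o$ therefore satisfies
\begin{equation}\label{near}
\|H_0\TT e_i-be_i\|_2=\|(H_0\TT-bI)g_i\|_2\le16b\sqrt{\mu/M}\le16b/\sqrt K .
\end{equation}

\emph{The noise.} Put $\nu=\sqrt{1-\delta}\,\eta$. Then
\[
\frac{2\nu}b=\omega\,\frac{2\eta}{\sqrt{1-\delta}\;t}\le2,
\]
so $\nu\le b$. Let $N$ be diagonal, with entry $\nu$ at $o$ and $-\nu$ elsewhere. Take $B=\Phi^{-1}N$, which has $\|B\|_2\le\eta$. The first iteration computes $H^1=H_0+N$. Its row $o$ has norm $\Gamma_1b+\nu$. By (\ref{near}), every other row has norm at most $b-\nu+16b/\sqrt K$. The difference is at least
\[
b\big(\Gamma_1+2\nu/b-1-16/\sqrt K\big)\ge b\big(\omega^p(1+\gamma)-1-16/\sqrt K\big),
\]
which is positive by (\ref{K}). Hence OMPMMV selects $o\notin S$.
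\end{proof}

\begin{proof}[Proof of Corollary 2]
(i) Since $\theta=\sqrt\lambda\,\delta>1/2$, there is a $p$ with $\Gamma(\lambda^p,\lambda,\delta)\ge\sum_{q=1}^p\theta^q>1$. Apply Theorem 2 with $\eta=0$.

(ii) Put $\delta=\theta/\sqrt\lambda$, which tends to $0$. Eventually $\lambda^p\le k\le\lambda^{p+1}$, and then
\[
\sum_{q=1}^p\theta^q\le\Gamma(\lambda^p,\lambda,\delta)\le\Gamma(k,\lambda,\delta)
=\sum_{q=1}^p\theta^q+\frac{\theta^{p+1}}{1-\delta}\sqrt{\frac k{\lambda^{p+1}}} .
\]
The last term tends to $0$. Success follows from Theorem 1. Failure follows from Theorem 2 with $\eta=\sigma t$ and a small fixed $\gamma$.
\end{proof}

\subsection{Proofs of Theorem 3 and Corollary 3}

\begin{proof}[Proof of Theorem 3]
Suppose (\ref{gap}) is false for some $\Lambda$ and $j$. Put $Z=\Delta X'+A\HH W$ and $\zeta=\|Z\|_2$, so that
\begin{equation}\label{zeta}
\zeta\le\delta\|X'\|_2+\sigma't_0 .
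\end{equation}
For $i\in T$ we have $\|H(i)\|_2\le\|H(j)\|_2=\|Z(j)\|_2\le\zeta$. Hence $a_i\le\zeta+\|Z(i)\|_2\le2\zeta$, and in particular $\zeta>0$. Since $\|Z\|\FF^2\le L\zeta^2$, the set
\[
T_1=\big\{i\in T:\|Z(i)\|_2>\zeta\sqrt{L/s}\big\}
\]
has at most $s$ elements. On $T\setminus T_1$ we have $a_i\le\rho\zeta$, where $\rho=1+\sqrt{L/s}$.

If $T_1=T$, then $t_0\le2\zeta$ and $\|X'\|_2\le2\zeta\sqrt{\lambda_s}$, so (\ref{zeta}) gives $1\le2\sigma'+2\delta\sqrt{\lambda_s}$. Otherwise $t_0\le\rho\zeta$ and $\|X'\|_2\le\rho\zeta\|U\|_2+2\zeta\sqrt{\lambda_s}$, so (\ref{zeta}) gives $1\le\rho(\theta+\sigma')+2\delta\sqrt{\lambda_s}$. Both contradict (\ref{fixedU}).

For the converse, let $m=n=k+1$ and $E=0$, and let $X$ be $U$ followed by a zero row. Thus $t_0=1$. Choose unit vectors $u,v$ with $u\HH U=\|U\|_2v\HH$, and take
\[
\Phi=\begin{pmatrix}I&\delta u\\0&\sqrt{1-\delta^2}\end{pmatrix},\qquad B=\sigma e_{k+1}v\HH .
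\]
Then $\delta_{k+1}=\delta$ and $\|B\|_2=\sigma$. The first $k$ rows of $H^1$ have norm $1$, and the last has norm $\theta+\sqrt{1-\delta^2}\,\sigma$. OMPMMV fails if this exceeds $1$.

If $2\sigma>1$, take instead $\Phi=I$ and $B=\min\{\sigma,1\}\,(e_{k+1}w-e_1U(1))$, where $w$ is a unit row vector orthogonal to $U(1)$. Then $\|B\|_2\le\sigma$. The algorithm selects the $k$ largest rows of $\tilde Y$, and row $k+1$ is strictly larger than row $1$. So it fails.
\end{proof}

\begin{proof}[Proof of Corollary 3]
We have $\|U\|_2^2\ge k/L\to\infty$, so $\delta\to0$. By Theorem 3 it suffices to find $s$ with $L/s\to0$ and $\lambda_s=o(k/L)$. If $L=o(\sqrt k)$, take $s=\lceil\sqrt k\rceil$ and use $\lambda_s\le s$.

In the random case we use the following consequence of \cite[Theorems 3.4.6 and 4.6.1]{Ver}. There is an absolute constant $C_0$ such that, for $z\ge0$, an $s\times L$ matrix with independent uniform unit rows has spectral norm at most
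\[
\big(\sqrt s+C_0(\sqrt L+z)\big)/\sqrt L
\]
with probability at least $1-2e^{-z^2}$. Take $s=\lceil\sqrt{kL}\rceil$ and $z^2=2s\ln(ek/s)$, both of which are $o(k)$. A union bound over at most $(ek/s)^s$ sets of rows gives $\lambda_s=o(k/L)$ with probability tending to one. Applying the same estimate to all $k$ rows with $z=k^{1/4}$ gives $\|U\|_2^2=(1+o(1))k/L$.
\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
Scale the nonzero rows to norm $1$. Suppose (\ref{gap}) is false, and put $s=|T|$ and $h=\|H(j)\|_2$. Lemma 2 gives $h>0$. Define
\[
v=H(j)\HH/h,\qquad \xi=X|_Tv,\qquad y=H|_Tv,\qquad x=\|\xi\|_2^2\le\min\{\lambda,s\}.
\]
From $\|\Delta X'v\|_2\le\delta\|X'v\|_2$ we get $\|y-\xi\|_2^2+h^2\le\delta^2x$, and so $x>0$. The triangle inequality gives $\|H|_T(I-vv\HH)\|\FF\ge(1-\delta)\sqrt{s-x}$. Therefore
\[
sh^2\ge\|H|_T\|\FF^2\ge\|y\|_2^2+(1-\delta)^2(s-x).
\]
By Cauchy--Schwarz, $\|y-\xi\|_2^2+\|y\|_2^2/s\ge x/(s+1)$. Combining these inequalities and dividing by $x$,
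\[
\delta^2\ge\frac1{s+1}+(1-\delta)^2\Big(\frac1x-\frac1s\Big).
\]
Since $x\le s$, this implies $\delta\ge1/(s+1)$. The function $z\mapsto1/(z+1)-(1-\delta)^2/z$ is then nonincreasing for $z\ge s$. We may thus replace $s$ by $k$ and $x$ by $\lambda$, which contradicts (\ref{flat}).

Conversely, suppose (\ref{flat}) is false. Let $u\in\mathbb R^k$ have all entries $k^{-1/2}$, and put
\[
U=\Big(\lambda uu\TT+\frac{k-\lambda}{k-1}(I-uu\TT)\Big)^{1/2}.
\]
Its rows have norm $1$ and $\|U\|_2^2=\lambda$. Let $X$ be $U$ followed by a zero row. The sensing matrix is in the spirit of Mo's example \cite{Mo}. Put $\alpha=1/(k+1)$ and $\beta=\sqrt{\delta^2-\alpha^2}$, which is real because $\delta^2\ge1/(k+1)$. Let $\Delta$ act as $\left(\begin{smallmatrix}-\alpha&\beta\\ \beta&\alpha\end{smallmatrix}\right)$ on the orthonormal pair $(u,0),e_{k+1}$, and as $-\delta I$ on its orthogonal complement. Then $\Phi=(I+\Delta)^{1/2}$ has $\delta_{k+1}=\delta$, and
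\[
\|H^1(k+1)\|_2^2=\lambda\beta^2,\qquad
\|H^1(i)\|_2^2=(1-\alpha)^2\frac\lambda k+(1-\delta)^2\Big(1-\frac\lambda k\Big)\quad(i\le k).
\]
Since $\alpha^2+(1-\alpha)^2/k=1/(k+1)$, the negation of (\ref{flat}) says that the first quantity is at least the second. Hence the wrong index can be selected.
\end{proof}

\section{Conclusion}

The isometry constant that OMPMMV needs is determined, within a factor of two, by the correlation parameter $\lambda$ of the signal rows. Theorem 1 gives the resulting guarantee when both inputs are perturbed. It contains the condition of \cite{DCG} and improves on $1/\sqrt{k+1}$ by a factor of order $\sqrt{k/\lambda}$. Its sparsity-free noiseless bound $1/(2\sqrt\lambda)$ is optimal for every $\lambda$, and the full condition is asymptotically sharp whenever $k$ lies well between two consecutive powers of $\lambda$. The exact behavior in the transition ranges remains open.

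\begin{thebibliography}{99}

\bibitem{Mo} Q.~Mo, ``A sharp restricted isometry constant bound of orthogonal matching pursuit,'' arXiv:1501.01708, 2015.

\bibitem{Wen} J.~Wen, Z.~Zhou, J.~Wang, X.~Tang, and Q.~Mo, ``A sharp condition for exact support recovery with orthogonal matching pursuit,'' \emph{IEEE Trans. Signal Processing}, vol.~65, 2017; arXiv:1512.07248.

\bibitem{LFL} C.~Liu, Y.~Fang, and J.~Liu, ``Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit,'' \emph{IEEE Trans. Signal Processing}, vol.~65, 2017.

\bibitem{ME} M.~Mishali and Y.~C.~Eldar, ``From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals,'' \emph{IEEE J. Selected Topics in Signal Processing}, vol.~4, pp.~375--391, 2010.

\bibitem{TGS} J.~A.~Tropp, A.~C.~Gilbert, and M.~J.~Strauss, ``Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit,'' \emph{Signal Processing}, vol.~86, pp.~572--588, 2006.

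\bibitem{CH} J.~Chen and X.~Huo, ``Theoretical results on sparse representations of multiple-measurement vectors,'' \emph{IEEE Trans. Signal Processing}, vol.~54, pp.~4634--4643, 2006.

\bibitem{DCG} J.~Ding, L.~Chen, and Y.~Gu, ``Performance of orthogonal matching pursuit for multiple measurement vectors,'' arXiv:1109.6390, 2011.

\bibitem{Xu} W.~Xu, Z.~Li, Y.~Tian, Y.~Wang, and J.~Lin, ``Perturbation analysis of simultaneous orthogonal matching pursuit,'' \emph{Signal Processing}, vol.~116, pp.~91--100, 2015.

\bibitem{Det} J.-F.~Determe, J.~Louveaux, L.~Jacques, and F.~Horlin, ``On the exact recovery condition of simultaneous orthogonal matching pursuit,'' arXiv:1508.04040, 2015.

\bibitem{Li} H.~Li, L.~Wang, X.~Zhan, and D.~K.~Jain, ``On the fundamental limit of orthogonal matching pursuit for multiple measurement vector,'' \emph{IEEE Access}, vol.~7, 2019.

\bibitem{DE} M.~E.~Davies and Y.~C.~Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Information Theory}, vol.~58, no.~2, 2012.

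\bibitem{GRSV} R.~Gribonval, H.~Rauhut, K.~Schnass, and P.~Vandergheynst, ``Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms,'' \emph{J. Fourier Analysis and Applications}, vol.~14, pp.~655--687, 2008.

\bibitem{ER} Y.~C.~Eldar and H.~Rauhut, ``Average case analysis of multichannel sparse recovery using convex relaxation,'' \emph{IEEE Trans. Information Theory}, vol.~56, 2010; arXiv:0904.0494.

\bibitem{LBJ} K.~Lee, Y.~Bresler, and M.~Junge, ``Subspace methods for joint sparse recovery,'' \emph{IEEE Trans. Information Theory}, vol.~58, 2012.

\bibitem{Kim} J.~Kim, J.~Wang, L.~T.~Nguyen, and B.~Shim, ``Joint sparse recovery using signal space matching pursuit,'' arXiv:1912.12804.

\bibitem{DCG13} J.~Ding, L.~Chen, and Y.~Gu, ``Perturbation analysis of orthogonal matching pursuit,'' \emph{IEEE Trans. Signal Processing}, vol.~61, pp.~398--410, 2013.

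\bibitem{ZK} W.~Zhang and T.~Kim, ``Successful recovery performance guarantees of SOMP under the $\ell_2$-norm of noise,'' arXiv:2108.13855.

\bibitem{DW} M.~A.~Davenport and M.~B.~Wakin, ``Analysis of orthogonal matching pursuit using the restricted isometry property,'' \emph{IEEE Trans. Information Theory}, vol.~56, pp.~4395--4401, 2010.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, 1st ed., Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
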